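\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\id}{\mathrm{id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large \bf A classification of the parameter spaces of maximal commuting positive stopping models, and of the scales of random stability}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

The positive integer-valued random variables whose probability generating functions (pgfs) commute with that of a given one, $N_0\not\equiv1$, form a stopping model closed under pgf composition. We determine all the parameter spaces of these models. When $\Pr(N_0=1)>0$ the parameter is $\Pr(N=1)$, and the possible spaces are exactly the relatively closed multiplicative submonoids of $(0,1]$ other than $\{1\}$. When $\Pr(N_0=1)=0$ the parameter is the smallest value of $N$, and the possible spaces are exactly the multiplicative submonoids of the positive integers other than $\{1\}$. Each space is realized by variables that satisfy any one prescribed moment condition of subexponential growth. In particular, a parameter space can be uncountable and have Lebesgue measure zero, which places it outside the four categories proposed by Valero and Ginebra. We also characterize the semigroups in Bunge's theory of random stability: the scale factors under which a non-negative variable of mean one is reproduced by random summation can form any closed submonoid of $[1,\infty)$, and no other set.

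\section{Introduction}

Families of commuting pgfs appear in several parts of probability and statistics. A Galton--Watson process embeds in continuous time when its pgf lies in a continuous semigroup of pgfs (Karlin and McGregor, 1968). Commutativity is the condition under which random sums have analogues of the normal and stable laws (Gnedenko and Korolev, 1996; Bunge, 1996). It also underlies the extension of Marshall and Olkin (1997), which adds nothing to a statistical model when it is applied a second time.

Valero and Ginebra (2026) reduce the study of such idempotent extensions, for regular finite-dimensional positive stopping models, to the families $\mathcal N_{N_0}$ of all the variables that commute with a given $N_0$. If $0<\Pr(N_0=1)<1$, the pgfs in this family are $K^{-1}(\theta K)$, where $K$ is a Koenigs function and $\theta=\Pr(N=1)$. The difficulty is to know which values of $\theta$ give a pgf. They characterize the case where all of $(0,1]$ does. Their final section lists four kinds of parameter space (the whole interval, a shorter interval $(0,\theta_*]$, a discrete set, and $\{1\}$) and leaves the description of the last three open.

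The same question arises in the theory of random stability. Bunge (1996) studies the semigroup of the factors $c$ for which $cX$ is distributed as a random sum of copies of $X\ge0$. Sarantsev (2026, Section 3) shows that this semigroup is closed when $X$ has mean one, and collects the known examples: $\{1\}$, the powers of one number, the positive integers, their squares, and $[1,\infty)$. The squares come from the Chebyshev family of Klebanov et al.\ (2010), who were looking for commuting pgfs that are not iterates of a common one. Valero and Ginebra (2025, 2026) add families that contain a continuum not reaching the identity. We know of no earlier description of all the possible sets.

We prove that the evident algebraic and topological restrictions are the only ones. Theorem \ref{thm:real} shows that one change of variable, arbitrarily close to the identity, removes from the geometric or the Chebyshev family exactly those members whose means lie outside a prescribed closed monoid. This has two consequences.
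\begin{enumerate}
\item Theorem \ref{thm:class} classifies the parameter spaces of the models $\mathcal N_{N_0}$, whether or not $1$ belongs to the support of $N_0$. The answer stays the same if one requires $E[w(N)]<\infty$ for a given $w(j)=e^{o(j)}$, so the complexity is not caused by heavy tails.
\item Theorem \ref{thm:stab} classifies the sets of scales under which a non-negative law of mean one is stable for random sums, and gives the analogue for random maxima.
\end{enumerate}

The change of variable is a limit of successive small conjugations, in the spirit of Anosov and Katok (1970). Conjugates of the geometric family already appear in Valero and Ginebra (2025). The new ingredient is a conjugation that makes a distant coefficient negative for a prescribed range of means, while every coefficient stays non-negative for all the means that must be kept.

Two related lines of work concern different objects. Urbanik (1972) attaches to a probability law its decomposability semigroup, for which one can ask a similar realization question. Contreras et al.\ (2023) attach closed semigroups to the centralizers of univalent self-maps of the disc, where the coefficients carry no sign constraint.

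Section 2 fixes the notation, and Section 3 studies the conjugates of the two reference families. Section 4 contains the construction and the classification. Section 5 treats random stability, and Section 6 gives examples. The propositions are proved in two appendices.

\section{Basic definitions and notation}

\subsection{Generating functions}

By a pgf we mean the generating function of a random variable with values in $\mathbb N^+=\{1,2,\dots\}$. We write $[f]_j$ for the $j$-th Taylor coefficient of $f$ at zero, $\id$ for the identity function, and $B_r=\{z\in\mathbb C:|z|\le r\}$. A function is holomorphic on $B_r$ if it is holomorphic on a neighborhood of that disc.

The \emph{order} of $f$ is the least $j$ with $[f]_j\ne0$. A pgf is \emph{full} if all its coefficients from its order onwards are positive. A composition of full pgfs is full. If a full pgf $f$ converges at $r$, then $|f(z)|<f(r)$ on $B_r\setminus\{r\}$.

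\begin{remark}\label{rem:pr}
By Pringsheim's theorem (Flajolet and Sedgewick, 2009, Theorem IV.6), a power series with non-negative coefficients and finite radius of convergence $R$ is singular at $R$. Therefore, if $f$ is real-analytic on $[0,r]$ and all the $[f]_j$ are non-negative, its Taylor series has radius larger than $r$ and represents $f$ on $[0,r]$. In particular, an increasing bijection of $[0,1]$ that is analytic on $[0,1)$ is a pgf if and only if its coefficients are non-negative.
\end{remark}

A \emph{weight} is a sequence with $w(j)\ge j$ and $\log w(j)=o(j)$. We put
$$\|f\|_w=\sum_{j\ge1}w(j)\,|[f]_j|,$$
so that the pgf of $N$ has norm $E[w(N)]$. By Cauchy's estimates, uniform convergence of holomorphic functions on some $B_r$ with $r>1$ implies convergence in every such norm.

\subsection{Commuting families and their parameter spaces}

A \emph{closed monoid} is a closed subset of $(0,\infty)$ that contains $1$ and is closed under multiplication. If $1$ is not isolated in a closed monoid $\Sigma\subset[1,\infty)$, then $\Sigma=[1,\infty)$, because the powers of the elements near $1$ are dense.

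For $N_0\not\equiv1$, let $\mathcal N_{N_0}$ be the set of the positive integer-valued variables, identified with their laws, whose pgfs commute with the pgf $h_{N_0}$ of $N_0$.

A \emph{Koenigs function} is a power series $K$ with non-negative coefficients, convergent on $[0,1)$, with $K(0)=0$, $K'(0)=1$ and $K(1^-)=\infty$. Its parameter space is
$$\mathcal D_K=\{\theta\in(0,1]\mid K^{-1}(\theta K)\text{ is a pgf}\}.$$
If $0<\Pr(N_0=1)<1$, then $K=\lim_n h_{N_0}^{\circ n}/h_{N_0}'(0)^n$ is a Koenigs function, and the pgfs of $\mathcal N_{N_0}$ are the $K^{-1}(\theta K)$ with $\theta\in\mathcal D_K$ (Kuczma, 1968; Valero and Ginebra, 2026, Theorem 1). Thus
$$\mathcal D_{N_0}=\{\Pr(N=1)\mid N\in\mathcal N_{N_0}\}=\mathcal D_K .$$
If $\Pr(N_0=1)=0$, a member of $\mathcal N_{N_0}$ is determined by the order of its pgf (Valero and Ginebra, 2026, Proposition 5). The parameter space is then the set $\mathcal O_{N_0}\subset\mathbb N^+$ of these orders.

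\subsection{Two reference models}

We use two families of pgfs $(g_m)_{m\in\Lambda}$, both indexed by the mean. In the \emph{geometric case},
$$\Lambda=[1,\infty),\qquad g_m(z)=\frac{z}{m-(m-1)z},\qquad \phi(\lambda)=\frac1{1+\lambda}.$$
In the \emph{Chebyshev case}, $\Lambda=\{n^2\mid n\in\mathbb N^+\}$, $\phi(\lambda)=1/\cosh^2\sqrt\lambda$, and
\begin{equation}\label{eq:cheb}
g_{n^2}(z)=\frac1{T_n(z^{-1/2})^2}=\prod_{k=1}^n\frac{(1-q_{n,k})z}{1-q_{n,k}z},
\qquad q_{n,k}=\cos^2\frac{(2k-1)\pi}{2n},
\end{equation}
where $T_n(\cosh x)=\cosh nx$. The product formula follows by factoring $T_n^2$ over the symmetric set of roots of $T_n$. This is the pgf of half the sum of two independent copies of the variable with pgf $1/T_n(1/z)$ in Klebanov et al.\ (2010), and it has order $n$.

In both cases $g_m$ is full for $m>1$, the function $\phi$ is analytic with negative derivative on $(-1,\infty)$, and
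\begin{equation}\label{eq:poin}
g_m(\phi(\lambda))=\phi(m\lambda),\qquad\lambda\ge0.
\end{equation}
Consequently $g_m\circ g_{m'}=g_{mm'}$ and $g_m'(1)=m$.

\section{Conjugates of the reference models}

The propositions of this section are proved in Appendix 1.

\subsection{The variables that commute with a conjugate}

Let $C$ be a pgf with $C'(0)>0$, and let $U$ be its inverse on $[0,1]$. The \emph{conjugates} defined by $C$ are
$$f_m=C\circ g_m\circ U,\qquad m\in\Lambda .$$
Each $f_m$ is an increasing bijection of $[0,1]$, analytic on $[0,1)$, with the same order and the same derivative at zero as $g_m$. If $C'(1)<\infty$, then $f_m'(1)=m$. The coefficient $[f_m]_j$ is a continuous function of $m$ and of $[C]_1>0,[C]_2,\dots,[C]_j$. Although $f_m\circ f_{m'}=f_{mm'}$, the conjugates need not be pgfs.

\begin{proposition}\label{prop:cent}
Suppose that $f_{m_1}$ is a pgf for some $m_1>1$. Then the pgfs that commute with $f_{m_1}$ are exactly those $f_m$, $m\in\Lambda$, that are pgfs.
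\end{proposition}

\subsection{Admissible conjugations}

The next definition collects the properties that are carried from one step of the construction to the next.

\begin{definition}\label{def:adm}
A pgf $C$ with $C'(0)>0$ is admissible if $C$ and $U$ extend holomorphically to $B_1$, $\re U'>0$ on $B_1$, and:
\begin{enumerate}
\item in the geometric case,
$\displaystyle\left|\frac{zU'(z)}{U(z)(1-U(z))}-\frac1{1-z}\right|<\frac12$ on $B_1$;
\item in the Chebyshev case, all the coefficients of
$\displaystyle\frac{zU'(z)}{U(z)\sqrt{1-U(z)}}$ are positive.
\end{enumerate}
\end{definition}

On a disc $B_r$ where $\re U'\ge c>0$ one has $|U(z)-U(z')|\ge c|z-z'|$. Hence $U$ is injective there and, having real coefficients, it takes real values only at real points. In particular, the function inside the modulus in item 1 has only removable singularities, at $0$ and $1$. The identity is admissible in both cases.

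\begin{proposition}\label{prop:reg}
Let $C$ be admissible.
\begin{enumerate}
\item Let $Q\subset\Lambda\setminus\{1\}$ be compact. In the Chebyshev case, assume that $f_m$ is a full pgf for $m\in Q$. Then there is $R>1$ such that $f_m(z)$ is continuous on $Q\times B_R$ and holomorphic in $z$. Moreover, $|f_m|<1$ on $B_1\setminus\{1\}$ for $m\in Q$.
\item For every $\sigma\in(0,1)$ there is $\rho_0>1$ with the following property. Let $1<\rho<\rho_0$, and let $m_1>1$ be any value for which $f_{m_1}$ is a pgf. Then there are $r\in(1,\rho)$ and $R$, with $r<R^\sigma$, such that $f_{m_1}$ is holomorphic on $B_R$ and $f_{m_1}(r)=\rho$. Furthermore, $f_m\to f_{m_1}$ uniformly on a neighborhood of $B_R$ as $m\to m_1$ through values for which $f_m$ is a pgf.
\end{enumerate}
\end{proposition}

It will matter that $\rho_0$ does not depend on $m_1$. In the geometric case, large means can be handled by factoring them into bounded ones. The primes prevent this in the Chebyshev case, and the second part of the next result takes its place.

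\begin{proposition}\label{prop:open}
Let $C$ be admissible, and let $E_L$, $L\to\infty$, be pgfs that converge to $\id$ uniformly on a disc of radius larger than one. Then $E_L\circ C$ is admissible for all large $L$. In the Chebyshev case there are $n_0$ and $L_0$ such that $E_L\circ f_{n^2}\circ E_L^{-1}$ is a full pgf whenever $n\ge n_0$ and $L\ge L_0$.
\end{proposition}

\section{Classification of the parameter spaces}

\subsection{Preliminary notation and results}

The idea behind one step is as follows. Conjugating $f_m$ by $\id+\eps b$ changes it, to first order, by $\eps(b\circ f_m-f_m'b)$. If $[b]_j$ behaves like $j^{-5/2}a(\log j)$, the $j$-th coefficient of this change behaves like $\eps j^{-5/2}\Delta_a(m,\log j)$, where
$$\Delta_a(m,x)=m^{3/2}a(x-\log m)-m\,a(x).$$
We therefore look for a function $a$ such that the sign of $\Delta_a$ tells the means to be kept from the means to be removed.

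\begin{definition}
A positive periodic trigonometric polynomial $a$ separates $\Sigma\subset[1,\infty)$ from $I\subset(1,\infty)$ if, for some $\delta>0$:
\begin{enumerate}
\item $\Delta_a(m,x)\ge\delta$ for all $m\in\Sigma\setminus\{1\}$ and all real $x$;
\item there are infinitely many $L\in\mathbb N^+$ such that $\Delta_a(m,\log L)\le-\delta$ for all $m\in I$.
\end{enumerate}
\end{definition}

The next two propositions are proved in Appendix 2. The first supplies separating functions, and the second turns them into exact statements about all the coefficients.

\begin{proposition}\label{prop:sep}
Let $\Sigma\subset[1,\infty)$ be a closed monoid, and let $m_*>1$ lie outside $\Sigma$. Then some $a$ separates $\Sigma\cup[m_*+1,\infty)$ from a compact interval that has $m_*$ in its interior.
\end{proposition}

\begin{proposition}\label{prop:step}
Let $C$ be admissible. Let $\Sigma'\subset\Lambda$ be a closed monoid in which $1$ is isolated and that contains $\Lambda\cap[M,\infty)$ for some $M>1$. Let $I\subset\Lambda\setminus\{1\}$ be compact, and suppose that some $a$ separates $\Sigma'$ from $I$. Assume that $f_m$ is a full pgf for $m\in\Sigma'\setminus\{1\}$ and, in the Chebyshev case, also for $m\in I$.

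Then there are rational pgfs $E_L$, defined for all large $L$, such that $\hat C=E_L\circ C$ and its conjugates $\hat f_m=E_L\circ f_m\circ E_L^{-1}$ have these properties.
\begin{enumerate}
\item For all large $L$, $\hat C$ is admissible and $\hat f_m$ is a full pgf for every $m\in\Sigma'\setminus\{1\}$.
\item For infinitely many $L$, one has $[\hat f_m]_L<0$ for every $m\in I$.
\item For every weight, $\|\hat C-C\|_w\to0$ and $\|\hat f_m-f_m\|_w\to0$ as $L\to\infty$, uniformly for $m$ in bounded subsets of $\Sigma'$.
\end{enumerate}
\end{proposition}

\subsection{Main results}

\begin{theorem}\label{thm:real}
Consider either reference model. Let $\Sigma\subset\Lambda$ be a closed monoid, let $w$ be a weight, and let $0<\eta<1$. There is a pgf $C$ with $\|C-\id\|_w\le\eta$ whose conjugates satisfy the following.
\begin{enumerate}
\item If $m\in\Sigma$, then $f_m$ is a pgf with mean $m$ and $\|f_m\|_w<\infty$.
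\item If $m\in\Lambda\setminus\Sigma$, then $f_m$ has a negative coefficient.
\item If $m\in\Sigma$ and $m\le1/\eta$, then $\|f_m-g_m\|_w\le\eta$.
\item In the geometric case, $K=C'(0)\,U/(1-U)$ is a Koenigs function and $f_m=K^{-1}(K/m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\Sigma=\Lambda$, take $C=\id$. Otherwise $1$ is isolated in $\Sigma$, and we begin by listing the sets to be removed.

In the geometric case, the interiors of the intervals given by Proposition \ref{prop:sep} cover $\Lambda\setminus\Sigma$. Choose a countable subcover, with intervals $I_1,I_2,\dots$ attached to points $m_1,m_2,\dots$. In the Chebyshev case, list $\Lambda\setminus\Sigma$ as $m_1<m_2<\cdots$ and put $I_i=\{m_i\}$. In both cases set $\Sigma_0=\Lambda$ and
$$M_i=1+\max(m_1,\dots,m_i),\qquad \Sigma_i=\Sigma\cup(\Lambda\cap[M_i,\infty)).$$
These closed monoids decrease, and $1$ is isolated in $\Sigma_i$ for $i\ge1$. By Proposition \ref{prop:sep}, $\Sigma_i$ can be separated from $I_i$. In the Chebyshev case we also have $I_i\subset\Sigma_{i-1}$.

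We construct admissible pgfs $C_i$, whose conjugates $f_m^{(i)}$ are full pgfs for $m\in\Sigma_i\setminus\{1\}$, together with tolerances $\eta_i>0$. Start with $C_0=\id$ and $\eta_0=\eta$. Given $C_{i-1}$, Proposition \ref{prop:step} applies to $\Sigma_i$ and $I_i$. It yields such a $C_i$ and an integer $L_i$ with $[f^{(i)}_m]_{L_i}<0$ on $I_i$, with $\|C_i-C_{i-1}\|_w\le2^{-i}\eta_{i-1}$, and with
\begin{equation}\label{eq:cauchy}
\|f_m^{(i)}-f_m^{(i-1)}\|_w\le2^{-i}\eta\qquad\text{for } m\in\Sigma,\ m\le i/\eta .
\end{equation}
By the continuity of the coefficients and the compactness of $I_i$, we can then choose $\eta_i\le\eta_{i-1}$ so that the conjugates of every pgf within distance $\eta_i$ of $C_i$ have a negative $L_i$-th coefficient for all $m\in I_i$.

The $C_i$ converge in norm to a pgf $C$. (If the list is finite, let $C$ be the last one.) For every $i\ge0$,
$$\|C-C_i\|_w\le\sum_{k>i}2^{-k}\eta_{k-1}\le\eta_i .$$
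For $i=0$ this gives $C'(0)>0$ and $C'(1)<\infty$. For $i\ge1$ it gives item 2.

If $m\in\Sigma$, the coefficients of $f_m$ are limits of those of $f_m^{(i)}$, so $f_m$ is a pgf by Remark \ref{rem:pr}. Each $f_m^{(i)}$ has finite norm by Proposition \ref{prop:reg}, and by \eqref{eq:cauchy} the convergence holds in norm. This proves items 1 and 3.

In the geometric case, $g_m/(1-g_m)=m^{-1}z/(1-z)$ gives $f_m=K^{-1}(K/m)$. The function $K_i$ that corresponds to $C_i$ is the coefficientwise limit of $mf_m^{(i)}$ as $m\to\infty$, so its coefficients are non-negative. Letting $i\to\infty$ shows the same for $K$. Since $K$ is analytic on $[0,1)$, with $K(0)=0$, $K'(0)=1$ and $K(1^-)=\infty$, item 4 follows from Remark \ref{rem:pr}.
\end{proof}

\begin{theorem}\label{thm:class}
\
\begin{enumerate}
\item A set $\mathcal D\subset(0,1]$ equals $\mathcal D_K$ for some Koenigs function $K$ if and only if it is a closed monoid. It equals $\mathcal D_{N_0}$ for some $N_0$ with $0<\Pr(N_0=1)<1$ if and only if it is a closed monoid other than $\{1\}$.
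\item A set $\mathcal O\subset\mathbb N^+$ equals $\mathcal O_{N_0}$ for some $N_0$ with $\Pr(N_0=1)=0$ if and only if it is a multiplicative monoid other than $\{1\}$.
\end{enumerate}
In both items, given a weight $w$, one can choose $N_0$ so that $E[w(N)]<\infty$ for all $N\in\mathcal N_{N_0}$.
\end{theorem}

\begin{proof}
Composition multiplies both the parameters $\theta$ and the orders, so all these spaces are monoids. The parameter of $N_0$ itself differs from $1$. The coefficients of $K^{-1}(\theta K)$ are polynomials in $\theta$. By Remark \ref{rem:pr}, $\mathcal D_K$ is the subset of $(0,1]$ on which they are all non-negative, and hence it is closed.

Conversely, given $\mathcal D$, apply the geometric case of Theorem \ref{thm:real} to $\Sigma=\{1/\theta\mid\theta\in\mathcal D\}$. Then $\mathcal D_K=\mathcal D$. Given $\mathcal O$, apply the Chebyshev case to $\Sigma=\{n^2\mid n\in\mathcal O\}$. In either case, if $\Sigma\ne\{1\}$, let $N_0$ have pgf $f_{m_1}$ with $m_1\in\Sigma\setminus\{1\}$. By Proposition \ref{prop:cent}, the pgfs of $\mathcal N_{N_0}$ are exactly the $f_m$ with $m\in\Sigma$, and they have finite norm. It remains to note that $f_m'(0)=1/m$ in the geometric case, and that $f_{n^2}$ has order $n$ in the Chebyshev case.
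\end{proof}

\begin{remark}\label{rem:disc}
In the geometric case, Proposition \ref{prop:reg} gives $|f_m^{(i)}|\le1$ on the unit disc for every $m\ge1$, and the bound passes to the limit. Thus, for every choice of $\Sigma$, the whole family $(f_m)_{m\ge1}$ is a continuous semigroup of holomorphic self-maps of the disc. Its members outside $\Sigma$ fail to be pgfs only because of the signs of their coefficients.
\end{remark}

\section{Laws that are stable under randomly stopped sums and maxima}

Below, $X_i$ and $Y_i$ denote independent copies of $X$ and $Y$, independent of $N$. For $X\ge0$ with $E[X]=1$, the semigroup studied by Bunge (1996) and Sarantsev (2026) is
$$S(X)=\{c\ge1\mid X_1+\dots+X_N\overset{d}{=}cX\text{ for some integer-valued }N\ge0\}.$$
For $Y$ with a continuous and strictly increasing cdf on $\mathbb R$, define
$$S_{\max}(Y)=\{c\ge1\mid\max(Y_1,\dots,Y_N)\overset{d}{=}Y+\log c\text{ for some integer-valued }N\ge1\}.$$

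\begin{theorem}\label{thm:stab}
For $\Sigma\subset[1,\infty)$, the following are equivalent:
(i) $\Sigma$ is a closed monoid;
(ii) $\Sigma=S(X)$ for some $X\ge0$ with mean one;
(iii) $\Sigma=S_{\max}(Y)$ for some $Y$ with a continuous, strictly increasing cdf.
In (ii), $X$ can be taken positive, with a density and with finite moments of all orders.
\end{theorem}

\begin{proof}
That (ii) implies (i) is Lemma 3.2 of Sarantsev (2026); we include the argument. The set $S(X)$ is a monoid because generating functions can be composed. The variable $N$ attached to $c$ has mean $c$. Along a convergent sequence of values of $c$ these variables are therefore tight, and any weak limit serves for the limit value.

If $Y$ has cdf $F$, then $c\in S_{\max}(Y)$ exactly when $t\mapsto F(F^{-1}(t)-\log c)$ is a pgf. Composition and the continuity theorem for pgfs show that (iii) implies (i).

Assume (i), and take $C$ from the geometric case of Theorem \ref{thm:real}, with $w(j)=je^{\sqrt j}$. The function $\Phi=C\circ\phi$ is the Laplace transform of a sum of standard exponential variables whose number has pgf $C$. This sum is positive and has a density and all its moments. Let $X$ be its rescaling to mean one. A generating function $h$ serves for the factor $c$ if and only if $h(\Phi(\lambda))=\Phi(c\lambda)$ for all $\lambda\ge0$. By \eqref{eq:poin}, this says that $h=f_c$ on $(0,1]$. Hence $S(X)=\Sigma$.

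Finally, the cdf $F(y)=\Phi(e^{-y})$ satisfies $F(F^{-1}(t)-\log c)=f_c(t)$, which gives $S_{\max}(Y)=\Sigma$.
\end{proof}

\section{Examples of parameter spaces}

Each model below contains the identity and is closed under pgf composition. Its stopped sum, maximum and minimum are therefore idempotent extensions of statistical models. Each can be chosen with finite moments of all orders.

\begin{example}
For any compact $A\subset[1/3,1/2]$, the set $(0,1/4]\cup A\cup\{1\}$ is a parameter space. Valero and Ginebra (2026, Theorem 3) show that a parameter space with non-empty interior contains an interval $(0,\theta_*]$. Above that interval there can be any number of further intervals, or a Cantor set.
\end{example}

\begin{example}\label{ex:null}
Let $A$ consist of the numbers $\exp(-1-\sum_{k\ge1}e_k2^{-k!})$ with $e_k\in\{0,1\}$, and let $\mathcal D$ be the monoid that it generates. The products of $n$ elements of $A$ form a compact subset of $(0,e^{-n}]$, so $\mathcal D$ is closed. For every $k$, the logarithms of these products are covered by $(n+1)^k$ intervals of length $2n\,2^{-(k+1)!}$. Hence $\mathcal D$ is an uncountable parameter space of Lebesgue measure zero. It is not discrete and it contains no interval.
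\end{example}

\begin{example}
Take $\mathcal D=\{2^{-k}3^{-l}\mid k,l\ge0\}$. We obtain two commuting pgfs $h_1$ and $h_2$, with means $2$ and $3$, such that the only pgfs commuting with either one are the $h_1^{\circ k}\circ h_2^{\circ l}$. They are not iterates of a common pgf, and neither one embeds in a continuous-time branching process. Taking $\mathcal O=\{2^k3^l\mid k,l\ge0\}$ gives a pair with the same properties, with orders $2$ and $3$ and means $4$ and $9$.
\end{example}

\begin{example}
If a monoid $\mathcal O$ has finite complement in $\mathbb N^+$, the construction stops after finitely many steps and $C$ is rational. The model then has algebraic pgfs and exponentially decaying probabilities. For instance, there is such a model $\mathcal N_{N_0}$ in which the smallest value of a member can be any positive integer except $7$.
\end{example}

\section{Discussion}

Theorem \ref{thm:class} gives the complete list of the parameter spaces of the maximal commuting positive stopping models. Example \ref{ex:null} shows that the four categories of Valero and Ginebra (2026) do not exhaust it.

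Those authors also ask for a criterion that reads $\mathcal D_K$ from a given $K$. We do not give one, but our results limit the form it can take. By Theorem \ref{thm:real} and Remark \ref{rem:disc}, every closed monoid occurs for a conjugation of the geometric model that is arbitrarily close to the identity, under any prescribed subexponential moment condition, and within a continuous semigroup of self-maps of the disc. None of these properties can therefore decide whether the parameter space is connected, discrete or degenerate.

For a general monoid, the radii of convergence in our construction may decrease to one, and we make no claim about exponential moments. We have also not classified the commuting families that have mass at zero, although Theorem \ref{thm:stab} allows such variables in the definition of $S(X)$.

\section*{Appendix 1: Proofs of the propositions in Section 3}

\begin{proof}[Proof of Proposition \ref{prop:cent}]
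The conjugates commute with each other. Let $h$ be a pgf that commutes with $f_{m_1}$. By analyticity, it suffices to identify $h$ near zero.

In the geometric case put $K=U/(1-U)$, so that $K\circ f_m=K/m$. The non-zero series $k=K\circ h\circ K^{-1}$ satisfies $k(z/m_1)=k(z)/m_1$. Hence $k(z)=\theta z$ with $\theta=h'(0)\in(0,1]$, and $h=f_{1/\theta}$.

In the Chebyshev case put $A(z)=C(4z/(1+z)^2)$. Since $A(e^{-2x})=C(\phi(x^2))$, we have $f_{n^2}(A(z))=A(z^n)$. If $m_1=n^2$, the series $k=A^{-1}\circ h\circ A$ thus satisfies $k(z^n)=k(z)^n$. Write $k(z)=cz^du(z)$ with $c>0$ and $u(0)=1$. Then $c=1$ and $u(z^n)=u(z)^n$. If $u_lz^l$ were the first non-zero term of $u-1$, the coefficients of $z^l$ would give $0=nu_l$. So $k(z)=z^d$ and $h=f_{d^2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
We start with item 2. For some $\lambda_0>0$, the function $\Phi=C\circ\phi$ is analytic with negative derivative on $[-\lambda_0,\infty)$. By \eqref{eq:poin}, the formula $f_m(x)=\Phi(m\Phi^{-1}(x))$ holds on $(0,1]$, and it continues $f_m$ analytically up to $R_m=\Phi(-\lambda_0/m)>1$. If $f_m$ is a pgf, Remark \ref{rem:pr} shows that it is holomorphic on $B_{R_m}$ and bounded there by $\Phi(-\lambda_0)$. Since $R_m$ and the coefficients of $f_m$ are continuous in $m$, the convergence statement holds for every $R<R_{m_1}$.

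There are $c_1,c_2>0$ with $c_1\lambda\le\log\Phi(-\lambda)\le c_2\lambda$ on $[0,\lambda_0]$. Put $\rho_0=\Phi(-\sigma c_1\lambda_0/c_2)$. For $\rho=\Phi(-\lambda_1)\in(1,\rho_0)$, the number $r=\Phi(-\lambda_1/m_1)$ lies in $(1,\rho)$, satisfies $f_{m_1}(r)=\rho$, and
$$\frac{\log r}{\log R_{m_1}}\le\frac{c_2\lambda_1}{c_1\lambda_0}<\sigma .$$
Any $R$ slightly smaller than $R_{m_1}$ has the required properties.

In the Chebyshev case $Q$ is finite, and item 1 follows from the above and from fullness. In the geometric case, $V=U(1-U)/U'$ is holomorphic on $B_1$. The maps $g_{e^s}$ are the flow of $\dot z=-z(1-z)$, so on $[0,1]$ the maps $f_{e^s}$ are the flow of $\dot z=-V(z)$. Let $|z|=1$ and $z\ne1$. Then $\re(1-z)^{-1}=1/2$, and Definition \ref{def:adm} gives $\re(z/V(z))>0$. The field therefore points strictly into the disc at $z$. The remaining boundary point $1$ is stationary. It follows that a solution starting in $B_1\setminus\{1\}$ lies in the open disc at all positive times. The flow has an open domain, is continuous, and is holomorphic in the initial point. Item 1 now follows from the compactness of $Q\times B_1$.
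\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:open}]
For large $L$, the pgf $\hat C=E_L\circ C$ is holomorphic on $B_1$ and $\hat C'(0)>0$. By Rouch\'e's theorem, $E_L^{-1}$ is holomorphic and tends to $\id$ on a fixed disc of radius larger than one. Choose $\tau>1$ so that, on $B_{\tau^5}$, $\re U'>0$ and $\hat U=U\circ E_L^{-1}\to U$ uniformly. For large $L$, $\re\hat U'$ has a fixed positive lower bound on $B_{\tau^4}$, and so $z\hat U'/\hat U$ is holomorphic and uniformly bounded there.

In the geometric case, the function in item 1 of Definition \ref{def:adm}, formed with $\hat U$, is holomorphic on $B_\tau$. It converges to the one formed with $U$, uniformly on $|z|=\tau$ and hence on $B_\tau$. So $\hat C$ is admissible for large $L$.

In the Chebyshev case put
$$\Pi_q(z)=\frac{z\hat U'(z)}{\hat U(z)(1-q\hat U(z))},\qquad 0\le q\le1,$$
and let $q_1=1/U(\tau^3)$ and $q_0=1/U(\sqrt\tau)$, so that $q_1<q_0<1$. All the bounds below are uniform in $q$ and in large $L$.

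For $q\le q_1$, the function $1-qU$ has no zero in $B_{\tau^2}$. By compactness, $|1-q\hat U|$ is bounded below there, and $[\Pi_q]_j=O(\tau^{-2j})$. For $q\ge q_1$, in the same way, $|1-q\hat U|$ is bounded below on the circle $|z|=\tau^4$. Inside it, $1-q\hat U$ has exactly one zero $z_q$, which is simple, real and at least one. The principal part of $\Pi_q$ at that point is $z_q/(z_q-z)$, so $[\Pi_q]_j=z_q^{-j}+O(\tau^{-4j})$. If $q\ge q_0$, then $z_q\le\tau$. Altogether, for a constant $c$,
\begin{equation}\label{eq:pi}
[\Pi_q]_j\ge\tau^{-j}\mathbf 1_{\{q\ge q_0\}}-c\,\tau^{-2j}.\tag{A.1}
\end{equation}

Let $\nu_n$ be the empirical distribution of $q_{n,1},\dots,q_{n,n}$. These measures converge weakly to the law $\nu_\infty$ of $\cos^2\vartheta$, with $\vartheta$ uniform on $(0,\pi)$, and $\int(1-qx)^{-1}\nu_\infty(dq)=(1-x)^{-1/2}$. Put
$$\alpha_j(n,L)=\int[\Pi_q]_j\,\nu_n(dq),\qquad n\le\infty .$$
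The mass $\nu_n[q_0,1]$ is bounded away from zero for large $n$, including $n=\infty$. By \eqref{eq:pi} there is then $j_0$ such that $\alpha_j(n,L)>0$ for all $j\ge j_0$ and all large $n$ and $L$. For each of the finitely many $j<j_0$, $[\Pi_q]_j$ is a polynomial in $q$ of degree at most $j$ whose coefficients converge as $L\to\infty$. Therefore
$$\alpha_j(n,L)\longrightarrow\left[\frac{zU'}{U\sqrt{1-U}}\right]_j>0\qquad\text{as } n,L\to\infty ,$$
where $n=\infty$ is allowed. Hence there are $n_0$ and $L_0$ with $\alpha_j(n,L)>0$ for all $j$, all $n_0\le n\le\infty$ and all $L\ge L_0$.

For $n=\infty$ this says that $\hat C$ is admissible. For finite $n$, formula \eqref{eq:cheb} gives $z(\log g_{n^2}(\hat U))'=\sum_k\Pi_{q_{n,k}}$, and so
$$g_{n^2}(\hat U(z))=c'z^n\exp\Big(n\sum_{j\ge1}\alpha_j(n,L)\frac{z^j}{j}\Big)$$
for some $c'>0$. All the coefficients of this series from the $n$-th onwards are positive. Applying the pgf $\hat C$ preserves this property, and Remark \ref{rem:pr} completes the proof.
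\end{proof}

\section*{Appendix 2: Proofs of the propositions in Section 4}

\begin{proof}[Proof of Proposition \ref{prop:sep}]
Let $S$ be the set of logarithms of the elements of $\Sigma\cup[m_*+1,\infty)$. It is a closed additive monoid that omits $s_*=\log m_*$, so $0$ is isolated in it. The function $H(x)=\min\{1,\operatorname{dist}(x,S)\}$ satisfies $H(x+s)\le H(x)$ for $s\in S$, because $S+s\subset S$. It equals $1$ for $x\le-1$ and vanishes for $x\ge\log(m_*+1)$.

Put $P=1+\log(m_*+1)$ and
$$J(x)=\sum_{k\in\mathbb Z}e^{kP/2}H(x+kP).$$
This function is continuous and non-negative, $J(x+s)\le J(x)$ for $s\in S$, and $e^{x/2}J(x)$ has period $P$. Since $H(s_*+kP)=H(kP)$ for $k\ne0$, we also have $J(s_*)-J(0)=H(s_*)>0$.

For $\xi>0$, the positive periodic function $a_0(x)=e^{x/2}J(x)+\xi$ satisfies
$$\Delta_{a_0}(m,x)=me^{x/2}\{J(x-\log m)-J(x)\}+\xi m(\sqrt m-1).$$
This is at least $\xi m(\sqrt m-1)$ when $\log m\in S$. For small $\xi$ it is negative at $(m_*,s_*)$.

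Replace $a_0$ by a real trigonometric polynomial $a$ of period $P$ with $|a-a_0|\le\xi'$. This changes $\Delta$ by at most $\xi'm(\sqrt m+1)$. As $0$ is isolated in $S$, a small $\xi'$ makes $a$ positive, keeps $\Delta_a(m,x)\ge\frac12\xi m(\sqrt m-1)$ for $\log m\in S\setminus\{0\}$, and keeps $\Delta_a(m_*,s_*)<0$. By continuity, $\Delta_a\le-\delta$ on a product $I\times I'$ of compact intervals around $m_*$ and $s_*$, for some $\delta>0$. Finally, $\log L\in I'+P\mathbb Z$ for infinitely many integers $L$, because $\log(L+1)-\log L\to0$.
\end{proof}

Proposition \ref{prop:step} requires two lemmas. The first computes the linear effect of a conjugation by the classical method of Darboux.

\begin{lemma}\label{lem:lin}
For every positive periodic trigonometric polynomial $a$ there is a series $b(z)=\sum_{j\ge1}b_jz^j$, with $b_j\ge0$ and $\sum jb_j<\infty$, that has the following property. For $C$ and $Q$ as in item 1 of Proposition \ref{prop:reg},
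$$[b\circ f_m-f_m'b]_j=j^{-5/2}\Delta_a(m,\log j)+O(j^{-7/2}),$$
uniformly in $m\in Q$.
\end{lemma}

\begin{proof}
If $\re\gamma=3/2$, Stirling's formula gives
$$d_j=[(1-z)^\gamma]_j=\frac{j^{-\gamma-1}}{\Gamma(-\gamma)}+O(j^{-7/2}),$$
and hence $d_{j-k}=d_j+O((k+1)j^{-7/2})$ for $k\le j/2$. Let $Z$ range over a bounded family of holomorphic functions on a disc of radius larger than one. The coefficients of $Z$ decay exponentially, so convolution gives, uniformly,
\begin{equation}\label{eq:darb}
[\Gamma(-\gamma)(1-z)^\gamma Z(z)]_j=Z(1)\,j^{-\gamma-1}+O(j^{-7/2}).\tag{A.2}
\end{equation}

Write $a(x)=\sum_ka_ke^{i\omega kx}$, a finite sum. Put $\gamma_k=3/2-i\omega k$ and
$$\beta(z)=\sum_ka_k\,\Gamma(-\gamma_k)(1-z)^{\gamma_k}.$$
The coefficients of $\beta$ are real, and $[\beta]_j=j^{-5/2}a(\log j)+O(j^{-7/2})$ is positive for large $j$. Define $b$ by deleting from $\beta$ an initial segment that includes the constant term and all the negative terms. The deleted polynomial contributes exponentially small terms to $[b\circ f_m-f_m'b]_j$, so we may compute with $\beta$.

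The function $v_m=(1-f_m)/(1-z)$ has no zero in $B_1$, is positive on $[0,1]$, and satisfies $v_m(1)=m$. By compactness, the functions $\log v_m$, $m\in Q$, are holomorphic and uniformly bounded on a disc of radius larger than one. Since $(1-f_m)^\gamma=(1-z)^\gamma v_m^\gamma$, formula \eqref{eq:darb} gives
$$[\beta\circ f_m]_j=\sum_ka_km^{\gamma_k}j^{-\gamma_k-1}+O(j^{-7/2})
=j^{-5/2}m^{3/2}a(\log j-\log m)+O(j^{-7/2}).$$
With $Z=f_m'$ it gives $[f_m'\beta]_j=j^{-5/2}m\,a(\log j)+O(j^{-7/2})$. Subtracting proves the lemma.
\end{proof}

The series $b$ has a heavy tail, so we truncate it. We also add a term with a pole, whose role is to dominate the errors caused by the truncation and by the non-linear terms. For a fixed $\rho>1$, put
$$b^L(z)=\sum_{j\le L}b_jz^j,\qquad \psi(z)=\frac z{\rho-z},\qquad \eps=\rho^{-4L},$$
and define
\begin{equation}\label{eq:E}
E_L(z)=z+\eps\{b^L(z)+\psi(z)-c_Lz\},\qquad c_L=b^L(1)+\psi(1).\tag{A.3}
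\end{equation}
The $c_L$ are bounded, so $E_L$ is a rational pgf for large $L$. Also, $E_L\to\id$ uniformly on $B_t$ for every $t<\rho$.

\begin{lemma}\label{lem:exp}
Fix $1<t<t'<\rho$. Let $f$ be holomorphic on $B_{t'}$, with $f(0)=0$ and $|f|\le\rho^2$ there. For large $L$, the function $\tilde f=f\circ E_L^{-1}$ is holomorphic on $B_t$, it maps $B_t$ into $f(B_{t'})$, and $\tilde f-f=O(\eps^{1/2})$ on $B_t$. Moreover,
\begin{equation}\label{eq:exp}
[E_L\circ\tilde f]_j=[f]_j+\eps\left\{[b^L\circ f-f'b^L]_j+[\psi\circ\tilde f]_j+O(t^{-j})\right\}.\tag{A.4}
\end{equation}
The implied constants do not depend on $f$, $L$ or $j$, and the threshold for $L$ does not depend on $f$ or $j$.
\end{lemma}

\begin{proof}
On $B_{\rho^2}$, the polynomial $b^L$ and its derivative are $O(\rho^{2L})=O(\eps^{-1/2})$. Put $t''=(t+t')/2$. By Rouch\'e's theorem, for large $L$ the function $y=E_L^{-1}(z)$ is holomorphic on $B_t$ and takes its values in $B_{t''}$. From \eqref{eq:E}, $y-z=-\eps b^L(y)+O(\eps)=O(\eps^{1/2})$. Thus $b^L(y)-b^L(z)=O(1)$, and
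$$y-z=-\eps b^L(z)+O(\eps).$$
By Cauchy's estimates, $f'$ and $f''$ are bounded on $B_{t''}$. Taylor's formula then gives
$$\tilde f=f-\eps f'b^L+O(\eps)=f+O(\eps^{1/2})\quad\text{on }B_t.$$
Both $f$ and $\tilde f$ take values in the convex set $B_{\rho^2}$, so $b^L\circ\tilde f=b^L\circ f+O(1)$. Substituting in \eqref{eq:E} yields
$$E_L\circ\tilde f=f+\eps\{b^L\circ f-f'b^L+\psi\circ\tilde f+e\},$$
where $e$ is holomorphic and uniformly bounded on $B_t$. Hence $[e]_j=O(t^{-j})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Take $b$ from Lemma \ref{lem:lin}. Fix $\mu$ with $1<\mu<\min(\Sigma'\setminus\{1\})$, and put $\sigma=1-1/\mu$. Let $R_*>1$ be the radius given by item 1 of Proposition \ref{prop:reg} for the set $I$, and let $\rho_0$ be given by item 2 for this $\sigma$. Fix
$$1<\rho<\min(\rho_0,R_*^{1/4}),$$
and define $E_L$ by \eqref{eq:E}. By Proposition \ref{prop:open}, $\hat C$ is admissible for large $L$. In what follows, constants do not depend on $L$, on $j$, or on $m$ in the compact set under consideration.

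\emph{Step 1: a negative coefficient on $I$.}
Choose $1<t<t'<\rho$ with $|f_m|\le\sqrt\rho$ on $B_{t'}$ for all $m\in I$. Then $\psi\circ\tilde f_m$ is bounded on $B_t$, so its $L$-th coefficient is $O(t^{-L})$. Since $b-b^L=O(z^{L+1})$, the truncation does not affect the $L$-th coefficient of $b\circ f_m-f_m'b$. Also, $\eps^{-1}[f_m]_L=O((\rho^4/R_*)^L)$ is exponentially small. By \eqref{eq:exp} and Lemma \ref{lem:lin},
$$\eps^{-1}[\hat f_m]_L=L^{-5/2}\Delta_a(m,\log L)+O(L^{-7/2}),\qquad m\in I.$$
Item 2 follows because $a$ separates $\Sigma'$ from $I$.

\emph{Step 2: positivity near one point of $\Sigma'$.}
Fix $m_1\in\Sigma'\setminus\{1\}$. We claim that $m_1$ has a compact neighborhood $Q$ in $\Sigma'\setminus\{1\}$ such that, for all large $L$, $\hat f_m$ is a full pgf for every $m\in Q$.

Take $r$ and $R$ from item 2 of Proposition \ref{prop:reg}. As $f_{m_1}$ is full, $r$ is the only zero of $\rho-f_{m_1}$ in $B_r$, and it is simple. Choose
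$$r<t_0<t<t'<\min(\rho,R^\sigma)$$
so that it is still the only zero in $B_{t'}$, and so that $f_{m_1}(t')<\rho^2$. Since $f_{m_1}'(1)>\mu$, there are also $x,\kappa\in(0,1)$ with $f_{m_1}(x)<(\kappa x)^\mu$. Take $Q$ so small that, for $m\in Q$, the order of $f_m$ is constant, $f_m'(R)$ is bounded, $f_m(t')\le\rho^2$ and $f_m(x)\le(\kappa x)^\mu$. Then Lemma \ref{lem:exp} applies. We bound from below the two main terms in \eqref{eq:exp}.

Consider first the term with the pole. If $Q$ is small enough and $L$ is large, $\tilde f_m$ is as close to $f_{m_1}$ on $B_t$ as we wish. Then $|\rho-\tilde f_m|$ is bounded below on $|z|=t$. By Rouch\'e's theorem, $\rho-\tilde f_m$ has exactly one zero $\tilde r$ inside this circle. That zero is simple, and it is real by symmetry. It lies in $(1,t_0)$, and $\tilde f_m'(\tilde r)$ is close to $f_{m_1}'(r)>0$. The residue theorem gives, for positive constants $c_1$ and $c_2$,
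\begin{equation}\label{eq:pole}
[\psi\circ\tilde f_m]_j=\frac{\rho}{\tilde f_m'(\tilde r)}\,\tilde r^{\,-j-1}+O(t^{-j})\ge c_1t_0^{-j}-c_2t^{-j}.\tag{A.5}
\end{equation}

Next consider $\ell_j=[b^L\circ f_m-f_m'b^L]_j$. We use repeatedly that a series $Z$ with non-negative coefficients satisfies $[Z]_j\le Z(u)u^{-j}$ for $u>0$. If $j\ge\mu L$, then $L-j\le-\sigma j$, and
$$\ell_j\ge-[f_m'b^L]_j\ge-f_m'(R)\,b(1)\,R^{L-j}\ge-c_3R^{-\sigma j}\ge-c_3t^{-j}.$$
If $j<\mu L$, then
$$[(b-b^L)\circ f_m]_j\le b(1)f_m(x)^Lx^{-j}\le b(1)(\kappa x)^{\mu L}x^{-j}\le b(1)\kappa^j .$$
The series $f_m'(b-b^L)$ has non-negative coefficients, so in this range Lemma \ref{lem:lin} gives
$$\ell_j\ge[b\circ f_m-f_m'b]_j-b(1)\kappa^j\ge\delta j^{-5/2}-c_4j^{-7/2}-b(1)\kappa^j .$$
The right-hand side is positive beyond an index that does not depend on $L$. Beyond that index, then, $\ell_j\ge-c_3t^{-j}$ in both ranges.

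Combining this with \eqref{eq:exp} and \eqref{eq:pole}, and using $t_0<t$, we find $j_0$, independent of $m\in Q$ and of large $L$, such that
$$[\hat f_m]_j\ge[f_m]_j+\eps\,(c_1t_0^{-j}-c_5t^{-j})>0\qquad\text{for all }j\ge j_0 .$$
It remains to treat $j<j_0$. The functions $\hat f_m$ and $f_m$ have the same order. From that order up to $j_0$, the coefficients of $f_m$ have a positive lower bound on $Q$, and those of $\hat f_m$ converge to them uniformly. They are therefore positive for large $L$. The claim now follows from Remark \ref{rem:pr}.

\emph{Step 3: positivity on all of $\Sigma'$.}
In the geometric case, finitely many of the neighborhoods in Step 2 cover the compact set $\Sigma'\cap(1,M^2]$. Every $m>M^2$ is a product of numbers in $[M,M^2]$, so $\hat f_m$ is a composition of full pgfs. In the Chebyshev case, Proposition \ref{prop:open} covers all $m=n^2$ with $n\ge n_0$, and Step 2 covers the finitely many other elements of $\Sigma'\setminus\{1\}$. This proves item 1.

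\emph{Step 4: convergence.}
Given a compact subset of $\Sigma'\setminus\{1\}$, choose $1<t<t'<\rho$ so that $|C|\le\sqrt\rho$ and $|f_m|\le\sqrt\rho$ on $B_{t'}$ for all its elements $m$. We know that $E_L\to\id$ uniformly on $B_{\sqrt\rho}$. By Lemma \ref{lem:exp}, $\tilde f_m$ maps $B_t$ into $B_{\sqrt\rho}$ and tends to $f_m$ uniformly on $B_t$. Hence $\hat C\to C$ and $\hat f_m\to f_m$ on $B_t$, uniformly in $z$ and $m$. As $t>1$, this proves item 3.
\end{proof}

\section{Bibliography}

\begin{description}

\item[] Anosov, D.V., Katok, A.B. (1970). New examples in smooth ergodic theory. Ergodic diffeomorphisms. \emph{Transactions of the Moscow Mathematical Society}, 23, 1--35.

\item[] Bunge, J. (1996). Composition semigroups and random stability. \emph{Annals of Probability}, 24, 1476--1489.

\item[] Contreras, M.D., D\'iaz-Madrigal, S., Gumenyuk, P. (2023). Centralizers of non-elliptic univalent self-maps and the embeddability problem in the unit disc. arXiv:2311.04134.

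\item[] Flajolet, P., Sedgewick, R. (2009). \emph{Analytic Combinatorics}. Cambridge University Press.

\item[] Gnedenko, B.V., Korolev, V.Yu. (1996). \emph{Random Summation: Limit Theorems and Applications}. Boca Raton: CRC Press.

\item[] Karlin, S., McGregor, J. (1968). Embeddability of discrete time simple branching processes into continuous time branching processes. \emph{Transactions of the American Mathematical Society}, 132, 115--136.

\item[] Klebanov, L.B., Kakosyan, A.V., Rachev, S.T., Temnov, G. (2010). On a class of distributions stable under random summation. arXiv:1008.3150.

\item[] Kuczma, M. (1968). \emph{Functional Equations in a Single Variable}. Warszawa: PWN.

\item[] Marshall, A.W., Olkin, I. (1997). A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. \emph{Biometrika}, 84, 641--652.

\item[] Sarantsev, A. (2026). Random stability of random variables. arXiv:2603.28093.

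\item[] Urbanik, K. (1972). L\'evy's probability measures on Euclidean spaces. \emph{Studia Mathematica}, 44, 119--148.

\item[] Valero, J., Ginebra, J. (2025). On statistical model extensions based on randomly stopped extremes. \emph{SORT}, 49, 43--72.

\item[] Valero, J., Ginebra, J. (2026). Stopping models closed under pgf composition, and the stability of randomly stopped model extensions. arXiv:2609.30106.

\end{description}

\end{document}
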